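# The Price of Waiting for an Expert: Optimal Cost-Aware Bandits for Evolving Worker Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing platform with budget $B$ repeatedly hires workers whose quality rises with experience and levels off after an unknown number $\nu$ of tasks. Huang, Liu and Xu state a regret bound for this problem that is logarithmic in $B$ and linear in $\nu$. We show that no algorithm has such a guarantee, and we determine its optimal replacement. For every $\lambda>0$ we give an algorithm with regret at most $(1+\varepsilon)C(\lambda)\log B+O(e^{\lambda\nu})$, where $C(\lambda)$ is explicit. No algorithm with this dependence on $\nu$ has a smaller coefficient. For large $\lambda$, the coefficient equals the Lai–Robbins constant of stationary workers and is at least 28 times smaller than the one stated earlier. As $\lambda\to0$ it can diverge, so logarithmic regret forces an exponential dependence on $\nu$. We also prove a finite-budget bound for any other dependence on $\nu$, and an optimality guarantee that holds along sample paths.

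## 1 Introduction

Mobile crowdsensing platforms pay smartphone users to collect measurements. The platform does not know in advance how good or how expensive a worker is, and every trial spends part of a fixed budget. Workers also improve with practice, so a weak start need not mean a poor long-run choice.

Huang, Liu and Xu [1] model this as a budgeted bandit. Worker $i$ has mean cost $c_i$ and a mean reward that grows linearly for $\nu_i$ tasks and then stays at $\mu_i^*$. Let $\rho=\max_i\mu_i^*/c_i$, attained by worker $\dagger$, and let $\Delta_i=\rho-\mu_i^*/c_i$. Their Theorem 1 states that their algorithm CATI-UCB, with window length $\omega$, has regret at most

$$
\sum_{i\ne\dagger}c_i\Delta_i\Big(\frac{2\log B}{\epsilon_i^2}+2\omega+\nu_i+O(1)\Big)+\rho+\sum_i\nu_i\mu_i^*,\qquad 
\epsilon_i=\min\Big\{\frac{\Delta_ic_i^2}{8(\mu_i^*+c_i)},\frac{c_i}{4}\Big\}.\tag{1}
$$

There is an obstacle to any bound of this form. Logarithmic regret requires dismissing a weak worker after $O(\log B)$ tasks. Over so few tasks, a weak worker looks like a slow learner who will eventually be the best. The coefficient of $\log B$ must therefore be traded against the dependence on the convergence points.

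We determine this trade-off exactly. Our algorithm, Plateau-UCB, takes as input an *allowance* $f(\nu)$, the extra regret the platform accepts if the best worker needs $\nu$ tasks to converge. The allowance is a design choice and assumes nothing about the workers. Our contributions are the following.

- **An optimal logarithmic bound (Theorem 1).** For $f(\nu)=e^{\lambda\nu}$ we find the best coefficient of $\log B$, with matching upper and lower bounds. The result extends to all concave learning curves that reach a plateau.
- **A bound for every allowance (Theorem 2, Proposition 2).** Protecting against convergence points up to $V$ costs order $(V^2\log B)^{1/3}$. An additive term linear in $\nu$ forces regret $\widetilde\Theta(B^{2/3})$, so no algorithm satisfies (1) on all instances.
- **Sample-path optimality (Theorem 3).** With high probability, Plateau-UCB uses each suboptimal worker no more often than any comparably reliable algorithm does on the same data with a moderately larger budget.

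Like (1), our bounds depend only on mean rewards and mean costs. Our lower bounds use Bernoulli feedback, so optimality is among bounds of this kind.

## 2 Related work

**Worker recruitment with learning curves:** The model is that of [1]. CATI-UCB adapts TI-UCB [2], which combines linear prediction with change detection. Neither paper proves a lower bound.

**Rising bandits:** Improving arms with unit costs were introduced in [3]. Metelli et al. [4] obtained $\widetilde O(T^{2/3})$ regret under growth conditions by extrapolating a concave curve from two windows. We use that idea in Lemma 5. Fiandri et al. [5] proved an $\Omega(T^{2/3})$ minimax lower bound, and Amichay and Mansour [6] found the minimax rate for linear drift. Proposition 2 uses the same mechanism as these lower bounds, namely that a small slope is slow to detect.

The closest logarithmic guarantee is for Thompson sampling with unit costs [7]. It contains an additive term that can be exponential in the time the best arm needs to catch up. To our knowledge, neither the necessity of such a term nor its exact relation to the leading coefficient was known.

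**Bandits with budgets:** For stationary arms, see [8] for the general model and [9], [10], [11] for logarithmic regret with random costs. We take the reduction to binary feedback from [9]. Likelihood-based optimism and change of measure are classical [12], [13], [14]. Trading regret on some instances against regret on others follows the viewpoint of [15].

## 3 System Model

**Online Worker Recruitment:** There are $K\ge2$ workers. In each round the platform selects one, using past feedback and possibly internal randomness.

**Reward & Cost Feedback:** A *type* is a tuple $q=(a,m,\nu,c)$ with $0\le a\le m\le1$, $\nu\in\{1,2,\dots\}$ and $c\in[0,1]$. Its learning curve is

$$\mu_q(n)=a+(m-a)\min\{n/\nu,1\}.$$

Worker $i$ has an unknown type $q_i=(a_i,\mu_i^*,\nu_i,c_i)$ with $c_i>0$, and we write $\mu_i=\mu_{q_i}$. The worker's $n$-th task yields a reward and a cost in $[0,1]$, with means $\mu_i(n)$ and $c_i$. All these variables are independent; Remark 2 allows the reward and cost of a task to be dependent. An instance is *binary* if all rewards and costs are Bernoulli.

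**Budget Constraint:** The platform knows $B\ge3$ and stops after the first round in which total spending exceeds $B$. Let $N_i$ be the final number of tasks given to worker $i$.

**Objective:** As in [1], $\mathrm{Regret}(\mathcal A,B)$ is $R^*(B)$ minus the expected total reward of algorithm $\mathcal A$, where

$$R^*(B)=\max\Big\{\sum_i\sum_{j\le n_i}\mu_i(j):\ n_i\in\mathbb Z_{\ge0},\ \sum_ic_in_i\le B\Big\}.$$

We assume $\Delta_{\min}=\min_{i\neq\dagger}\Delta_i>0$, as (1) also requires. Define

$$g_i=c_i\Delta_i,\qquad D_i=\sum_{j\ge1}(\mu_i^*-\mu_i(j))\le\frac{\mu_i^*\nu_i}2,\qquad G_i(n)=\sum_{j=1}^n(\rho c_i-\mu_i(j)).$$

The increments of $G_i$ lie in $[g_i,\rho c_i]$, and $G_i(n)\le g_in+D_i$. Put $\gamma_i=g_i/(1+\rho)\le 1$ and $B_0=\nu_\dagger(1+1/\Delta_{\min})$.

**Lemma 1 (Offline optimum).** $\ \rho B-D_\dagger-\rho\le R^*(B)\le\rho B-D_\dagger\mathbf 1\{B\ge B_0\}$.

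*Proof.* For the lower bound, give $\lfloor B/c_\dagger\rfloor$ tasks to worker $\dagger$ and use $\mu_\dagger^*\le\rho$.

A feasible allocation falls short of $\rho B$ by $\rho(B-\sum_ic_in_i)+\sum_iG_i(n_i)\ge0$. If $n_\dagger\ge\nu_\dagger$, this is at least $G_\dagger(n_\dagger)=D_\dagger$. Otherwise it is at least $\Delta_{\min}(B-\nu_\dagger)$, which is at least $\nu_\dagger\ge D_\dagger$ when $B\ge B_0$. ∎

## 4 Algorithm Design

### 4.1 Overview of the Plateau-UCB Algorithm

For each worker, Plateau-UCB keeps the set of types that still explain the data. It selects the worker whose *plateau* could have the largest reward-to-cost ratio. Types with a larger allowance are discarded on less evidence.

The input is a nondecreasing function $f:\mathbb N\to[1,\infty]$ such that $f(1)<B$ and

$$V=\max\{\nu:f(\nu)<B\}<\infty.$$

### 4.2 Plateau-UCB Algorithm

#### 4.2.1 Learning Curve Likelihood

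Each observed reward or cost $z$ is converted into a bit that equals 1 with probability $z$, using fresh randomness. Spending is still measured by the true costs. Whatever the original distributions are, the reward bit $x_j$ and cost bit $y_j$ of worker $i$'s $j$-th task are independent Bernoulli variables with means $\mu_i(j)$ and $c_i$. Suppressing $i$, let

$$\ell_n(q)=\prod_{j=1}^n\mu_q(j)^{x_j}(1-\mu_q(j))^{1-x_j}c^{y_j}(1-c)^{1-y_j},\qquad \hat\ell_n=\max_q\ell_n(q).$$

The maximum may be restricted to $\nu\le n$, because on the first $n$ tasks a type with $\nu>n$ agrees with $(a,\mu_q(n),n,c)$.

#### 4.2.2 Worker Selection Design

Let $M_n=256n^6$, and write $\nu_q$ for the convergence point of $q$. Let $\mathcal C_{i,0}$ contain all types with $\nu_q\le V$. For $n\ge1$ put

$$\mathcal C_{i,n}=\Big\{q:\ \nu_q\le V,\ \ \ell_n(q)\ge\frac{f(\nu_q)}{BM_n}\,\hat\ell_n\Big\}.\tag{2}$$

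The index is $U_{i,n}=\max\{m/c:(a,m,\nu,c)\in\mathcal C_{i,n}\}$, with $m/0=\infty$ and $\max\emptyset=0$. The maximum is attained by compactness and upper semicontinuity. For fixed $\nu$, $\log\ell_n$ is concave in $(a,m,c)$, so the index can be computed by bisection over three-variable convex programs.

> **Algorithm 1: Plateau-UCB**
>
> 1. Input $K,B,f$. Set $n_i=0$ for all $i$.
> 2. While total spending is at most $B$:
>    - select a worker $i$ maximizing $U_{i,n_i}$;
>    - observe the reward and cost, and convert them into bits;
>    - increase $n_i$ by one and recompute $U_{i,n_i}$.

#### 4.2.3 Validity of the Confidence Sets

Call a type a *rival* if $\nu\le V$ and $m\ge\rho c$. Then $U_{i,n}<\rho$ exactly when $\mathcal C_{i,n}$ contains no rival.

**Lemma 2 (Rounding).** Let $n\ge1$ and $\eta=1/(4n)$.

(a) There is a fixed set of at most $64n^4$ types on which the maximum of $\ell_n$ is at least $\hat\ell_n/2$.

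(b) There is a fixed set $\mathcal N_n$ of at most $64Vn^3$ rivals such that every rival $q$ has some $q'\in\mathcal N_n$ with $\nu_{q'}=\nu_q$ and $\ell_n(q')\ge\ell_n(q)/4$. Every type in $\mathcal N_n$ satisfies $m/c\ge(1+\eta)\rho$ and $c\ge\eta^2/\max\{1,\rho\}$.

*Proof.* Put $k=4n$ and $[x]=(\lfloor(k-1)x\rfloor+1)/k$. This map is nondecreasing, takes $k$ values in $[\eta,1]$, and satisfies

$$[x]\ge(1-\eta)x,\qquad 1-[x]\ge(1-\eta)(1-x).$$

Both inequalities are preserved by convex combinations. Hence replacing $(a,m)$ by $([a],[m])$ multiplies each reward factor of $\ell_n$ by at least $1-\eta$. Rounding $c$ too, and taking $\nu\le n$, gives (a), since $(1-\eta)^{2n}\ge1/2$.

For (b), round $a$ and $m$ in the same way and put $b=\min\{1,[m]/\rho\}\ge(1-\eta)c$. Let $c'$ be the largest element of $\{b\eta,2b\eta,\dots,(k-1)b\eta\}$ not exceeding $(1-\eta)c+\eta$. Then $1-c'\ge(1-\eta)(1-c)$. Either $c'=(1-\eta)b$ or $c'>(1-\eta)c$, so $c'\ge(1-\eta)^2c$. The likelihood is therefore multiplied by at least $(1-\eta)^{3n}\ge1/4$. There are at most $Vk^3$ outcomes, and the last claim follows from $b\eta\le c'\le(1-\eta)b$. ∎

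**Proposition 1.** $\ \mathbb P(q_i\notin\mathcal C_{i,n}\text{ for some }n)\le f(\nu_i)/B$.

*Proof.* The claim is trivial if $\nu_i>V$. Otherwise, exclusion at step $n$ gives a type $q'$ from Lemma 2(a) with $\ell_n(q')/\ell_n(q_i)>BM_n/(2f(\nu_i))$. Each such ratio has mean at most 1. By Markov's inequality and a union bound, exclusion at step $n$ has probability at most $f(\nu_i)/(2Bn^2)$. Sum over $n$. ∎

## 5 Regret Analysis

We first relate the regret of any algorithm to $\Psi=\sum_{i\ne\dagger}\mathbb E\,G_i(N_i)$. This is a two-sided version of Lemma 2 of [1].

**Lemma 3.** Every algorithm has $\mathrm{Regret}\le\Psi+D_\dagger\mathbf 1\{B<B_0\}$. If $B\ge2B_0$, then also

$$\mathrm{Regret}\ge\Big(1-\frac{\nu_\dagger}{B\Delta_{\min}}\Big)\Psi-2\rho,\qquad \mathbb P(N_\dagger\le B/2)\le\frac{4(\mathrm{Regret}+2\rho)}{B\Delta_{\min}}.\tag{3}$$

*Proof.* The event $\{N_i\ge n\}$ is independent of worker $i$'s $n$-th task. So the expected spending on $i$ is $c_i\mathbb EN_i$, and the expected reward from $i$ is $\mathbb E\sum_{j\le N_i}\mu_i(j)$. In particular the process stops almost surely, with total spending $Y\in(B,B+1]$, and

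$$\mathrm{Regret}=R^*(B)-\rho\,\mathbb EY+\mathbb E\,G_\dagger(N_\dagger)+\Psi.$$

Lemma 1 gives the upper bound, and also $\mathrm{Regret}\ge\Psi-2\rho-D_\dagger\mathbb P(N_\dagger<\nu_\dagger)$.

If $N_\dagger\le B/2$, the other workers consume at least $B/2$. Markov's inequality gives $\mathbb P(N_\dagger\le B/2)\le2\Psi/(B\Delta_{\min})$. Since $2D_\dagger\le\nu_\dagger\le B/2$, the first inequality in (3) follows. It implies $\Psi\le2(\mathrm{Regret}+2\rho)$, which gives the second. ∎

For $i\ne\dagger$, define the *dismissal time* $\tau_i=\min\{n:U_{i,n}<\rho\}$ from worker $i$'s full sequence of bits. Put $\Phi=\sum_{i\ne\dagger}\mathbb E\,G_i(\tau_i)$. For $s\in(0,1)$ let

$$d_s(x,y)=-\tfrac1s\log\big(x^{1-s}y^s+(1-x)^{1-s}(1-y)^s\big),$$

$$J_{s,n}(q)=\sum_{j=1}^n\big[d_s(\mu_i(j),\mu_q(j))+d_s(c_i,c)\big].$$

Here $d_s$ is the Bernoulli Rényi divergence of order $1-s$. It is convex in $y$ and vanishes at $y=x$. As $s\downarrow0$ it increases to the Bernoulli relative entropy $\mathrm{kl}(x,y)$.

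**Lemma 4.** Under Plateau-UCB, with probability at least $1-f(\nu_\dagger)/B$, we have $N_i\le\tau_i$ for all $i\ne\dagger$. Moreover,

$$\mathrm{Regret}\le\Phi+2\rho f(\nu_\dagger)+D_\dagger\mathbf 1\{B<B_0\},\tag{4}$$

and for $n\ge1$ and $s\in(0,1)$,

$$\mathbb P(\tau_i>n)\le2^{16}Vn^9\sup_{q\text{ rival}}\exp\big(s[\log B-\log f(\nu_q)-J_{s,n}(q)]\big).\tag{5}$$

*Proof.* Let $\mathcal E$ be the event that $q_\dagger\in\mathcal C_{\dagger,n}$ for all $n$. On $\mathcal E$ the best worker's index is always at least $\rho$, so $N_i\le\tau_i$. Proposition 1 bounds $\mathbb P(\mathcal E^c)$.

The event $\mathcal E$ depends only on the best worker's bits. The spending identity in the proof of Lemma 3 therefore holds for the other workers conditionally on $\mathcal E^c$. Thus

$$\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_{i\neq\dagger}G_i(N_i)\Big]\le\rho\,\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_{i\ne\dagger}c_iN_i\Big]\le\rho(B+1)\frac{f(\nu_\dagger)}B.$$

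With Lemma 3, this proves (4).

If $\tau_i>n$, then $\mathcal C_{i,n}$ contains a rival. By Lemma 2(b) and $\hat\ell_n\ge\ell_n(q_i)$,

$$\ell_n(q_i)\le\frac{1024\,n^6B}{f(\nu_q)}\,\ell_n(q)\quad\text{for some }q\in\mathcal N_n.\tag{6}$$

Since $\mathbb E(\ell_n(q)/\ell_n(q_i))^s=e^{-sJ_{s,n}(q)}$, Markov's inequality and a union bound give (5). ∎

### 5.1 The optimal logarithmic bound

For $i\ne\dagger$ and $\lambda>0$, define

$$F(a,m,c,w)=\int_0^1\mathrm{kl}\big(\mu_i^*,\,a+(m-a)\min\{u/w,1\}\big)\,du+\mathrm{kl}(c_i,c)+\lambda w,$$

where the minimum is read as 1 if $w=0$. Let

$$\kappa_i(\lambda)=\min\{F(a,m,c,w):\ 0\le a\le m\le1,\ 0\le c\le1,\ m\ge\rho c,\ w\ge0\}.$$

The variable $w$ is a rival's convergence point divided by the number of observed tasks. The function $F$ is lower semicontinuous with compact sublevel sets, and it is finite when $a,m,c\in(0,1)$. It vanishes only if $w=0$ and $(m,c)=(\mu_i^*,c_i)$, which is infeasible. Hence $0<\kappa_i(\lambda)<\infty$.

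**Theorem 1.** Fix $\lambda>0$ and put $C(\lambda)=\sum_{i\ne\dagger}c_i\Delta_i/\kappa_i(\lambda)$.

(a) Run Plateau-UCB with $f(\nu)=e^{\lambda\nu}$ and $B>e^\lambda$. For every instance and every $\varepsilon>0$,

$$\mathrm{Regret}\le(1+\varepsilon)\,C(\lambda)\log B+C_\varepsilon\sum_i\nu_i+2\rho\,e^{\lambda\nu_\dagger},$$

where $C_\varepsilon$ depends only on $\varepsilon$, $\lambda$ and $(\mu_i^*,c_i)_i$.

(b) Let $\mathcal A$ be any algorithm that, for every $\varepsilon>0$, has regret at most $C'B^\varepsilon e^{\lambda\max_i\nu_i}$ on all binary instances and budgets. Here $C'$ may depend on $\varepsilon$ and $(a_i,\mu_i^*,c_i)_i$. Then on every binary instance,

$$\liminf_{B\to\infty}\frac{\mathrm{Regret}(\mathcal A,B)}{\log B}\ge C(\lambda).$$

**Remark:** The two ends of the trade-off are explicit.

*Large $\lambda$.* Let $\kappa_i^\infty=\min_{m\ge\rho c}[\mathrm{kl}(\mu_i^*,m)+\mathrm{kl}(c_i,c)]$, the Lai–Robbins quantity for stationary workers. Since $F\ge(1-w)_+\kappa_i^\infty+\lambda w$, we have $\kappa_i(\lambda)=\kappa_i^\infty$ once $\lambda\ge\kappa_i^\infty$. Pinsker's inequality gives $\kappa_i^\infty\ge2\gamma_i^2$, and

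$$\frac1{\gamma_i}=\frac{c_i+\mu_i^*}{c_i^2\Delta_i}+\frac1{c_i}\le\frac3{8\epsilon_i}.$$

So $C(\lambda)$ is then at least $256/9>28$ times smaller than the coefficient in (1).

*Small $\lambda$.* Suppose $\mu_i^*>0$ and $\rho c_i\le1$. The point $(\mu_i^*,\rho c_i,c_i,\lambda^{-1/3})$ gives $\kappa_i(\lambda)=O(\lambda^{2/3})$, so $C(\lambda)\to\infty$. A bound $O(\log B)+e^{o(\max_i\nu_i)}$ would satisfy the hypothesis of (b) for every $\lambda$, and is therefore impossible. If instead $\rho c_i>1$, then $\kappa_i(\lambda)\ge\mathrm{kl}(c_i,1/\rho)$ for all $\lambda$. Such a worker can be dismissed on cost alone.

*Proof of (a).* Fix $i\neq\dagger$ and $\delta\in(0,1/2)$, and write $\kappa=\kappa_i(\lambda)$.

**Step 1.** Let $\bar d_s=\min\{d_s,1/s\}$, and let $F_s$ be $F$ with $\bar d_s$ in place of $\mathrm{kl}$. Each $F_s$ is continuous, and $F_s\uparrow F$ as $s\downarrow0$. The feasible points with $F_s\le(1-\delta)\kappa$ form nested compact sets with empty intersection, so one of these sets is empty. Fix such an $s$. It depends only on $\delta,\lambda,\mu_i^*,c_i,\rho$.

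**Step 2.** Let $q=(a,m,\nu,c)$ be a rival and put $w=\nu/n$. The integrand of $F_s$ takes values in $[0,1/s]$ and is first nonincreasing, then nondecreasing. Its total variation is at most $2/s$. Hence its sum over $u=1/n,\dots,n/n$ is at least $n$ times its integral, minus $2/s$. Replacing $\mu_i^*$ by $\mu_i(j)$ changes at most $\nu_i$ terms, each by at most $1/s$. Therefore

$$J_{s,n}(q)+\lambda\nu\ge nF_s(a,m,c,w)-\frac{\nu_i+2}s\ge(1-\delta)\kappa n-\frac{\nu_i+2}s.$$

**Step 3.** Insert this into (5). We have $V\le\lambda^{-1}\log B=O(B^{s\delta})$ and $n^9=O(e^{s\delta\kappa n})$. So, for a constant $C_2$ independent of $n$, $B$ and the convergence points,

$$\mathbb P(\tau_i>n)\le\min\Big\{1,\ C_2\exp\big(s(1+\delta)\log B+\nu_i-s(1-2\delta)\kappa n\big)\Big\}.$$

Summing over $n$ gives

$$\mathbb E\tau_i\le\frac{1+\delta}{1-2\delta}\cdot\frac{\log B}\kappa+O(\nu_i).$$

Take $\delta$ small and apply (4) with $G_i(n)\le g_in+D_i$. ∎

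*Proof of (b).* Fix $i\neq\dagger$ and $\varepsilon\in(0,1/3)$. Choose $(a,m,c,w)$ with $0<a\le m<1$, $0<c<1$, $m>\rho c$ and value $F\le\kappa_i(\lambda)+\varepsilon$. Such a point exists because $F$ is convex in $(a,m,c)$: move a minimizer slightly toward $(\frac12,\frac12,\min\{\frac12,\frac1{4\rho}\})$. Put

$$n=\lfloor(1-3\varepsilon)\log B/F\rfloor,\qquad q=(a,m,\lfloor wn\rfloor+1,c).$$

Let $\mathbb P_q$ refer to the binary instance in which worker $i$ is replaced by $q$. There worker $i$ is the unique best worker, and the gaps do not depend on $B$. For large $B$, (3) and the hypothesis give

$$\mathbb P_q(N_i\le n)=O(B^{\varepsilon-1}e^{\lambda wn}).$$

On the original instance, $\Lambda=\log(\ell_n(q_i)/\ell_n(q))$ is a sum of $n$ independent, uniformly bounded terms. Its mean is $n(F-\lambda w)+o(n)$. With $t=n(F-\lambda w)+\varepsilon\log B$, Chebyshev's inequality gives $\mathbb P(\Lambda>t)\to0$.

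The event $\{N_i\le n\}$ involves only the first $n$ tasks of worker $i$. A change of measure yields

$$\mathbb P(N_i\le n)\le\mathbb P(\Lambda>t)+e^t\,\mathbb P_q(N_i\le n)=o(1)+O(B^{-\varepsilon}).$$

Thus $\mathbb E\,G_i(N_i)\ge(1-o(1))g_in$. Sum over $i$, apply (3), and let $\varepsilon\to0$. ∎

### 5.2 A finite-budget bound for every allowance

For $i\ne\dagger$, let $L_i=\log(BV\nu_i/\gamma_i)\ge1$ and $Q_i=\sum_{j\ge1}(\mu_i^*-\mu_i(j))^2$. The quantity $Q_i$ measures how visible the worker's learning phase is.

**Lemma 5.** There is an absolute constant $C_1$ with the following property. Put

$$r_0=\nu_i+\lceil C_1L_i/\gamma_i^2\rceil,\qquad r_1=r_0+\lceil(C_1V^2L_i/g_i^2)^{1/3}\rceil.$$

Then $\mathbb E(\tau_i-4r)_+\le6/r^2$ for all integers $r\ge r_1$. If $Q_i\ge C_1L_i$, then also $\mathbb E\tau_i\le4r_0+10$.

*Proof.* **Step 1.** Fix an integer $r\ge\nu_i$ and a rival $q=(a,m,\nu,c)$. Put

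$$S=\sum_{j\le4r}\big[(\mu_i(j)-\mu_q(j))^2+(c_i-c)^2\big],\qquad\delta=\sqrt{S/r}.$$

Then $c\ge c_i-\delta$. Monotonicity on the windows $(r,2r]$ and $(3r,4r]$ gives $\mu_q(2r)\ge\mu_i^*-\delta$ and $\mu_q(3r)\le\mu_i^*+\delta$. By concavity, all later increments of $\mu_q$ are at most $2\delta/r$. Hence $m\le\mu_i^*+\delta+2\delta V/r$. As $m\ge\rho c$, we get $g_i\le\delta(1+\rho+2V/r)$, and so

$$S\ge\min\Big\{\frac{r\gamma_i^2}4,\ \frac{r^3g_i^2}{16V^2}\Big\}.\tag{7}$$

We also have

$$S\ge\min\{r\gamma_i^2,\ Q_i/6\}.\tag{8}$$

Indeed, if $\nu\le3r$, then $m\le\mu_i^*+\delta$ and so $\delta\ge\gamma_i$. Otherwise $\mu_q$ is affine on $[1,3r]$. For each $j\le r$, the second difference of $\mu_i-\mu_q$ on $\{j,j+r,j+2r\}$ then equals $\mu_i(j)-\mu_i^*$. Cauchy–Schwarz on these disjoint triples gives $6S\ge Q_i$.

**Step 2.** We have $d_{1/2}(x,y)\ge-\log(1-(x-y)^2)\ge(x-y)^2$. So (5) with $s=1/2$ gives

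$$\mathbb P(\tau_i>4r)\le2^{34}e^{L_i}r^9\exp(-\tfrac12\inf_qS).$$

Note that $r_1\le5C_1e^{3L_i}$. For $r=xr_1$ with $x\ge1$, (7) gives $S\ge xC_1L_i/16$. Hence

$$r^3\,\mathbb P(\tau_i>4r)\le2^{34}e^{L_i}(5C_1e^{3L_i}x)^{12}e^{-xC_1L_i/32}\le1$$

when $C_1$ is a large absolute constant. Thus $\mathbb E(\tau_i-4r)_+\le4\sum_{u\ge r}u^{-3}\le6/r^2$.

If $Q_i\ge C_1L_i$, then (8) gives $S\ge C_1L_i/6$ at $r=r_0$. The same calculation gives $\mathbb P(\tau_i>4r_0)\le r_1^{-3}$. Therefore $\mathbb E\tau_i\le4r_0+4r_1^{-2}+6r_1^{-2}$. ∎

**Theorem 2.** There is an absolute constant $C$ such that, for every instance, budget and allowance, Plateau-UCB satisfies

$$\mathrm{Regret}\le C\sum_{i\ne\dagger}\Big[g_i\Big(\frac{L_i}{\gamma_i^2}+\nu_i\Big)+(g_iV^2L_i)^{1/3}\,\mathbf 1\{Q_i<CL_i\}\Big]+\sum_iD_i+2\rho f(\nu_\dagger).$$

**Remark:** If a bound $V\ge\nu_\dagger$ is known, take $f=1$ on $[1,V]$ and $f=\infty$ beyond. There is then no exponential term, and $V$ enters polynomially only as $V^{2/3}$. If every suboptimal worker has $Q_i\ge CL_i$, that term vanishes too. We then recover (1), up to an absolute constant and with $L_i$ in place of $\log B$.

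*Proof.* Insert Lemma 5 into (4), using $G_i(n)\le g_in+D_i$. ∎

The term $V^{2/3}$ cannot be removed in general. Consider two workers with unit costs and Bernoulli rewards, where worker 1 has constant mean $1/2$. In instance $I_0$, worker 2 has constant mean $1/4$. In instance $I_\nu$, worker 2 has type $(1/4,3/4,\nu,1)$. Constant workers have convergence point 1.

**Proposition 2.** Let $R\ge1$, $B\ge10\nu$ and $B>160R$. Any algorithm with regret at most $R$ on $I_\nu$ has regret on $I_0$ at least

$$\frac1{16}\Big(\frac{\nu^2}3\log\frac B{160R}\Big)^{1/3}-1.$$

*Proof.* Let $n\le B/2$ be the integer part of the cube root. By (3), $p:=\mathbb P_{I_\nu}(N_2\le n)\le40R/B$.

Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the relative entropy between the two instances over worker 2's first $n$ tasks is at most $\frac43n^3/\nu^2$. Suppose $\mathbb P_{I_0}(N_2\le n)\ge1/2$. Data processing gives $\frac12\log(1/p)-\log2\le\frac43n^3/\nu^2$. Hence $p\ge\frac14(160R/B)^{8/9}>40R/B$, a contradiction.

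So $\mathbb E_{I_0}N_2\ge(n+1)/2$. By (3), the regret on $I_0$ is at least $\mathbb E_{I_0}N_2/8-1$. ∎

This has three consequences.

- For fixed $\omega$ and $\nu=\lceil\log^2B\rceil$, bound (1) promises $O(\log^2B)$ on $I_\nu$ and $O(\log B)$ on $I_0$. The first promise forces regret $\Omega(\log^{5/3}B)$ on $I_0$, so no algorithm satisfies (1). The proof in [1] relies on its Lemma 3, which asserts that convergence is detected within $\omega$ tasks however shallow the curve is.
- A guarantee of $o(B)+O(\nu)$ on $I_\nu$ forces regret $\Omega(B^{2/3})$ on $I_0$, by taking $\nu$ to be a small multiple of $B$. Theorem 2 with $f(\nu)=\nu$ matches this up to a factor $\log^{1/3}B$.
- For fixed $\varepsilon>0$ and $V\le B^{1-\varepsilon}$, regret $O(B^{1-\varepsilon})$ on $I_V$ forces regret $\Omega((V^2\log B)^{1/3})$ on $I_0$. This matches the term in Theorem 2.

### 5.3 Sample-path optimality

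Theorem 1(b) fixes the instance and lets $B$ grow. The next result is non-asymptotic and covers every allowance. It applies even when suboptimal workers are dismissed before they converge. Define the *size* of an instance as $\max\{K,\max_i\nu_i,1/\min_ic_i,1/\Delta_{\min}\}$.

**Theorem 3.** There is an absolute constant $p$ with the following property. Fix $B$, $f$ and a binary instance. Let $Z$ be at least $V$, $\log B$ and the size of the instance. Let $W\ge1$ and $B'\ge BWZ^p$.

Suppose that $\mathcal A$, run with budget $B'$, has regret at most $Wf(\nu)$ on every binary instance of size at most $Z^p$ whose best worker has convergence point $\nu\le V$. Run $\mathcal A$ with budget $B'$ and Plateau-UCB with budget $B$ on the same task outcomes, and let $N_i'$ and $N_i$ be their task counts. Then

$$\mathbb P(N_i\le N_i'\text{ for all }i\ne\dagger)\ge1-\frac{f(\nu_\dagger)}B-\frac1Z.$$

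If $B\ge B_0$, then also

$$\mathrm{Regret}(\text{Plateau-UCB},B)\le\mathrm{Regret}(\mathcal A,B')+5\rho f(\nu_\dagger).$$

**Remark:** Suppose $f$ is exponential and both $W$ and the size are polylogarithmic in $B$. Then $B'/B$ can be polylogarithmic, so $\log B'=\log B+O(\log\log B)$. The hypothesis can be met: by Theorem 2, Plateau-UCB itself satisfies it with such a $W$.

*Proof.* **Step 1.** We have $Z\ge2$, $1/Z\le\rho\le Z$, $g_i\ge\gamma_i\ge Z^{-4}$ and $L_i\le7Z$. So in Lemma 5, $r_1\le Z^{p_0}$ for an absolute constant $p_0\ge3$. With $H=4\lceil Z^{p_0}\rceil$, that lemma gives $\mathbb E(\tau_i-H)_+\le Z^{-3}$.

**Step 2.** Fix $i\ne\dagger$, $1\le n<H$ and $q\in\mathcal N_n$. By Lemma 2(b), replacing worker $i$ by $q$ gives an instance of size at most $Z_1=16H^2Z$ in which $i$ is the unique best worker. For large $p$, both the hypothesis and (3) apply to this instance, and $H\le B'/2$. Hence

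$$\mathbb P_q(N_i'=n)\le\frac{4Z_1(Wf(\nu_q)+2Z_1)}{B'}\le\frac{12Z_1^2f(\nu_q)}{BZ^p}.$$

On $\{\tau_i>n\}$, inequality (6) holds for some $q\in\mathcal N_n$. The event $\{N_i'=n\}$ involves only the first $n$ tasks of worker $i$. Changing measure separately for each $q$ gives

$$\mathbb P(N_i'=n<\tau_i)\le\sum_{q\in\mathcal N_n}\frac{1024H^6B}{f(\nu_q)}\,\mathbb P_q(N_i'=n)\le2^{20}VH^9Z_1^2Z^{-p}.$$

The final bound also holds for $n=0$, because $\mathbb P(N_i'=0)=\mathbb P_q(N_i'=0)$ for any $q\in\mathcal N_1$.

**Step 3.** Use $(\tau_i-N_i')_+\le(\tau_i-H)_++H\,\mathbf 1\{N_i'<\min(\tau_i,H)\}$. For a large absolute constant $p$, Steps 1 and 2 give

$$\sum_{i\ne\dagger}\mathbb E(\tau_i-N_i')_+\le2KZ^{-3}\le1/Z.$$

Markov's inequality and Lemma 4 prove the first claim.

Let $\Psi'$ be the quantity $\Psi$ for $\mathcal A$. The increments of $G_i$ lie in $[0,\rho]$, so $\Psi'\ge\Phi-\rho/2$ and $\Phi\le\rho Z(H+1)$. For large $p$, (3) gives

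$$\mathrm{Regret}(\mathcal A,B')\ge(1-Z^{2-p})\Psi'-2\rho\ge\Phi-3\rho.$$

Combine this with (4) and $f\ge1$. ∎

**Remark 1: Extension to Concave Learning Curves.** Theorem 1 holds with the same $C(\lambda)$ when each $\mu_i:\mathbb Z_{\ge0}\to[0,1]$ is any nondecreasing concave function that is constant from $\nu_i$ on. Part (b) is inherited on piecewise linear instances, and its proof applies unchanged to concave ones. Lemmas 1 and 3 also hold unchanged, since concavity gives $D_i\le\mu_i^*\nu_i/2$.

For (a), let types range over these curves. Round $\mu_q(1),\dots,\mu_q(n)$ and $c$ by the map $[\cdot]$ with $k=\lceil\sqrt n\rceil+1$. By monotonicity there are at most $k(n+1)^k$ outcomes, and the likelihood drops by a factor at most $16^{\sqrt n}$. So Proposition 1 holds with $M_n=\exp(C_3\sqrt n\log(n+1))$ for a large absolute constant $C_3$. Inequality (5) holds with prefactor $Ve^{o(n)}$ and rounded rivals. By uniform continuity of $\bar d_s$ in its second argument, undoing the rounding costs $o(n)$ in Step 2 of the proof of (a). Step 3 absorbs both losses.

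It remains to reduce a concave rival to a piecewise linear one with the same $m,\nu,c$. If $m\le\mu_i^*$, use the constant curve $m$. Otherwise, interpolate the rival linearly and let $t_0$ be the first time at which it is at least $\mu_i^*$. On $[0,\nu]$, use the line through $(t_0,\mu_i^*)$ and $(\nu,m)$. By concavity, the new curve lies everywhere between $\mu_i^*$ and the old one. No term $\bar d_s(\mu_i^*,\cdot)$ increases, so Step 2 applies.

**Remark 2: Extension to Dependent Rewards and Costs.** Suppose the reward and cost of a task are arbitrarily dependent. Square the factor $f(\nu_q)/(BM_n)$ in (2). Cauchy–Schwarz, applied to the reward and cost parts of the likelihood, gives

$$\mathbb E\big(\ell_n(q)/\ell_n(q_i)\big)^{1/2}\le1,\qquad\mathbb E\big(\ell_n(q)/\ell_n(q_i)\big)^{s/2}\le e^{-sJ_{s,n}(q)/2}.$$

The same applications of Markov's inequality prove Proposition 1, and (5) with $J_{s,n}$ halved. Theorem 2 therefore holds with a larger absolute constant, and Theorem 1(a) holds with $2C(\lambda)$. We do not claim that this factor 2 is optimal.

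## 6 Conclusion

When workers learn at unknown speeds, logarithmic regret requires an additive term exponential in the convergence point. The rate of that exponential determines the optimal coefficient of $\log B$, and Plateau-UCB attains this coefficient for every rate. With other allowances, the same algorithm gives near-optimal polynomial guarantees. Two questions remain open: the optimal coefficient when the platform exploits the full joint distribution of reward and cost, and the case of several best workers.

## References

[1] Y. Huang, Q. Liu, and J. Xu, "From novice to expert: Cost-aware bandits for evolving worker performance in crowdsensing," arXiv:2607.13546, 2026.

[2] Y. Xia, F. Kong, T. Yu, L. Guo, R. A. Rossi, S. Kim, and S. Li, "Which LLM to play? Convergence-aware online model selection with time-increasing bandits," *WWW*, 2024.

[3] H. Heidari, M. Kearns, and A. Roth, "Tight policy regret bounds for improving and decaying bandits," *IJCAI*, 2016.

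[4] A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli, "Stochastic rising bandits," *ICML*, 2022.

[5] M. Fiandri, A. M. Metelli, and F. Trovò, "Rising rested bandits: Lower bounds and efficient algorithms," arXiv:2411.14446, 2024.

[6] O. Amichay and Y. Mansour, "Rising rested MAB with linear drift," arXiv:2501.04403, 2025.

[7] M. Fiandri, A. M. Metelli, and F. Trovò, "Thompson sampling-like algorithms for stochastic rising bandits," arXiv:2505.12092, 2025.

[8] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," *J. ACM*, vol. 65, no. 3, 2018.

[9] Y. Xia, H. Li, T. Qin, N. Yu, and T.-Y. Liu, "Thompson sampling for budgeted multi-armed bandits," *IJCAI*, 2015.

[10] R. Watanabe, J. Komiyama, A. Nakamura, and M. Kudo, "KL-UCB-based policy for budgeted multi-armed bandits with stochastic action costs," *IEICE Trans. Fundamentals*, vol. E100-A, no. 11, pp. 2470–2486, 2017.

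[11] S. Cayci, A. Eryilmaz, and R. Srikant, "Budget-constrained bandits over general cost and reward distributions," *AISTATS*, 2020.

[12] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, pp. 4–22, 1985.

[13] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, vol. 17, pp. 122–142, 1996.

[14] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," *COLT*, 2011.

[15] T. Lattimore, "The Pareto regret frontier for bandits," *NeurIPS*, 2015.
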